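\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bayes}{\pi_{\star}}
\newcommand{\risk}{R_{\pi_{\star}}}
\newcommand{\teps}{\tilde{\varepsilon}}
\newcommand{\tv}[1]{\|#1\|_{\mathsf{tv}}}

\begin{document}

\title{A short proof of posterior concentration for generalized
Bradley-Terry models in random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Bayesian estimation of the law of hidden i.i.d.\
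strengths from comparisons between consecutive players. Le Corff, Lerasle and
Vernet proved that, under entropy and prior mass conditions at scale
$\varepsilon_n$, the posterior distribution concentrates at rate
$\varepsilon_n$ for the Kullback-Leibler risk. We give a short and elementary
proof of their theorem, which needs neither forgetting properties nor
concentration inequalities for Markov chains. It rests on a change of measure
inequality, obtained by treating odd and even players separately, and on a test
built from one stopping time. Under the same assumptions, the proof also gives
the fast rate $\varepsilon_n^2$, which these authors left open.
\end{abstract}

\section{Introduction}

In a generalized Bradley-Terry model, a match between players of strengths $v$
and $w$ ends with outcome $x$ with a known probability $\K(x,v,w)$. In the
original model \cite{BT52}, the first player wins with probability $v/(v+w)$.
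The environment is called random when the strengths are i.i.d.\ \cite{CDL17}.
If each player takes part in only a few matches, individual strengths cannot be
recovered, and the natural target is their common law $\pi$. For round-robin
tournaments, Diel, Le Corff and Lerasle \cite{DLL20} reduced this problem to a
chain of hidden variables in which only neighbours are compared, and bounded the
risk of the maximum likelihood estimator.

The Bayesian version of the problem was solved by Le Corff, Lerasle and Vernet
\cite[Theorem~3]{LLV18}, and we know of no other proof of their theorem. They
follow the testing approach of \cite{GvdV07}, whose conditions they check with
tools from hidden Markov models. They prove geometric forgetting for the hidden
chain given the data and for the predictive filter, bound the variance of the
loglikelihood through an extended Markov chain, and derive a uniform deviation
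bound from a bounded difference inequality for Markov chains.

The present paper proves the same theorem without any of these steps. It uses
two features of the model.
\begin{itemize}
\item Given the strengths of the even players, the results of the odd players
are independent, and conversely. Two applications of the Cauchy-Schwarz
inequality then compare the laws of the data under any two strength
distributions (Proposition~\ref{prop:change}). This one inequality replaces the
moment bounds, the uniform deviation bound and the lower bound on the
denominator of the posterior.
\item Discarding one match splits the data into two independent parts, and
changes the loglikelihood by a bounded amount. This is enough to test the true
law against any single alternative, with an error exponent proportional to the
risk (Proposition~\ref{prop:test}).
\end{itemize}
Since this exponent is linear in the risk, the rate $\varepsilon_n$ of
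\cite{LLV18} improves to $\varepsilon_n^2$ with no further work.

Several ingredients are classical. Tests on a sieve are used as in
\cite{GvdV07}, and extending a test from a point to a small ball by a change of
measure is a known device, see \cite{Han21,NJG20}. Bounding probabilities under
the prior predictive law, and then transferring the bound to the true law, is
the remote contiguity method of Kleijn \cite{Kle21}. Conditioning on every
second site goes back to Besag's coding method \cite{Bes74}, and the two
Cauchy-Schwarz steps are instances of standard inequalities for R\'enyi
divergences \cite[Propositions~10 and~11]{Mir17}. Approximate factorization of
the likelihood was used for hidden Markov models in \cite{Ler92} and for error
exponents in \cite{HMO08}. Our test is a majority vote over blocks, as in
\cite{LeC73}, of sequential likelihood ratio tests \cite{Wal45}. Its analysis
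borrows the restart argument behind the Hoffmann-J{\o}rgensen inequality
\cite{HJ74}. No result from these works is needed below.

Section~\ref{sec:setting} describes the model and Section~\ref{sec:main} states
the results. They are proved in Appendix~\ref{sec:proofs}, with the help of one
lemma given in Appendix~\ref{sec:decoupling}.

\section{Setting}
\label{sec:setting}

Let $\cV$ be a measurable space, $\cX$ a discrete set, and
$\K:\cX\times\cV\times\cV\to[0,1]$ a measurable function with
$\sum_{x}\K(x,v,w)=1$ for all $v,w$. We assume that $|\cX|\geqslant2$, since
otherwise the risk defined below is identically zero. For a probability measure
$\pi$ on $\cV$, let $\bP_\pi$ be the law under which $(V_i)_{i\geqslant1}$ are
i.i.d.\ with distribution $\pi$ and, given these variables,
$(X_i)_{i\geqslant1}$ are independent with $X_i\sim\K(\cdot,V_i,V_{i+1})$. Write
$x_{i:j}=(x_i,\ldots,x_j)$, which is empty if $j<i$. The likelihood is
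\begin{equation}
\label{eq:lik}
p_\pi(x_{1:n})=\int\prod_{i=1}^n\K(x_i,v_i,v_{i+1})\,
\pi^{\otimes n+1}(\rmd v_{1:n+1})\,,\qquad p_\pi(\emptyset)=1\,.
\end{equation}
For $A\subset\cX^n$, $\bP_\pi(A)$ stands for $\bP_\pi(X_{1:n}\in A)$. The
sequence $(X_i)_{i\geqslant1}$ is stationary. It is also \emph{one-dependent}:
$X_{1:k}$ and $(X_i)_{i\geqslant k+2}$ are independent, because they involve
disjoint sets of players.

Let $\mu$ be a prior distribution on a set $\Pi$ of probability measures on
$\cV$. The maps $\pi\mapsto p_\pi(x_{1:n})$ and the subsets of $\Pi$ in H2 below
are assumed measurable. The posterior distribution is
\[
\mu(F\,|\,x_{1:n})=\frac{\int_Fp_\pi(x_{1:n})\,\mu(\rmd\pi)}
{\int_\Pi p_\pi(x_{1:n})\,\mu(\rmd\pi)}\,.
\]
The true distribution is $\bayes$, and $\bP_\star$, $\E_\star$ denote the
corresponding law and expectation. Finally,
$\tv{\pi-\pi'}=\sup_{A}|\pi(A)-\pi'(A)|$.

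\section{Posterior concentration rates}
\label{sec:main}

The assumptions are those of \cite{LLV18}. The first one concerns the model.
\begin{itemize}
\item[\bf H1] There is $\nu\in(0,1)$ such that $\K\geqslant\nu$ on
$\cX\times\cV\times\cV$.
\end{itemize}
Under H1, $\cX$ is finite and $\nu\leqslant1/2$. Throughout the paper,
\begin{equation}
\label{eq:constants}
\lambda=\log(1/\nu)\,,\qquad\text{and $c_\nu$ is any number such that }
c_\nu\geqslant6\nu^{-2}\,.
\end{equation}
The first result bounds the cost of changing the law of the strengths.

\begin{proposition}
\label{prop:change}
Assume that H1 holds. For all distributions $\pi,\pi'$, all $n\geqslant1$ and
all $A\subset\cX^n$,
\[
\bP_{\pi'}(A)^4\leqslant\rme^{c_\nu n\tv{\pi-\pi'}^2}\,\bP_\pi(A)\,.
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof:change}.
\end{proof}

Define the loglikelihood ratio and the Kullback-Leibler risk by
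\begin{equation}
\label{eq:risk}
\Lambda_\pi(x_{1:n})=\log\frac{p_{\bayes}(x_{1:n})}{p_\pi(x_{1:n})}\,,\qquad
\risk(\pi)=\lim_{n\to\infty}\frac1n\,\E_\star[\Lambda_\pi(X_{1:n})]\,.
\end{equation}
By Lemma~\ref{lem:cut}, the limit exists and lies in $[0,\lambda]$. This is the
risk of \cite{LLV18}, where it is defined as the $\mathrm{L}^1(\bP_\star)$ limit
of $\Lambda_\pi(X_{1:n})/n$. The second result provides a test of $\bayes$
against one alternative.

\begin{proposition}
\label{prop:test}
Assume that H1 holds and that $\risk(\pi)\geqslant r>0$. For all $n\geqslant1$,
there is a set $T\subset\cX^n$ such that
\[
\max\left\{\bP_\star(T),\bP_\pi(T^c)\right\}\leqslant2\rme^{-nr/(144\lambda)}\,.
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof:test}.
\end{proof}

The second assumption concerns the prior. Let
$\mathsf{N}(\widetilde\Pi,\varepsilon)$ be the smallest number of total
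variation balls of radius $\varepsilon$ that cover $\widetilde\Pi$, and set
\[
\mathsf{S}_\star(\varepsilon)=\{\pi\in\Pi:\tv{\pi-\bayes}\leqslant\varepsilon\}\,,
\qquad
\B_\star(r)=\{\pi\in\Pi:\risk(\pi)\leqslant r\}\,.
\]
\begin{itemize}
\item[\bf H2]-$(c_1,c_2)$ There are sets $\Pi_n\subset\Pi$ and numbers
$0<\teps_n\leqslant\varepsilon_n$ such that
$(n\teps_n^2)^{-1}\log^2\teps_n\to0$ and
\[
\log\mathsf{N}(\Pi_n,\varepsilon_n)\leqslant n\varepsilon_n^2\,,\qquad
\mu(\mathsf{S}_\star(\teps_n))\geqslant\rme^{-c_1n\teps_n^2}\,,\qquad
\mu(\Pi_n^c)\leqslant\rme^{-c_2n\teps_n^2}\,.
\]
\end{itemize}

\begin{theorem}
\label{th:main}
Assume that H1 and H2-$(c_1,c_2)$ hold with $c_1>0$ and $c_2>c_\nu+c_1$.
\begin{enumerate}
\item[(i)] Let $r_n=1152\,c_2\lambda\,\varepsilon_n^2$. For all $n\geqslant1$ and
$\alpha>0$,
\[
\bP_\star\Big(\mu\big(\B_\star(r_n)^c\,\big|\,X_{1:n}\big)>\alpha\Big)
\leqslant2\rme^{-n\varepsilon_n^2}
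+\Big(3\alpha^{-1}\rme^{-(c_2-c_\nu-c_1)n\teps_n^2}\Big)^{1/4}\,.
\]
\item[(ii)] Let $(\alpha_n)_{n\geqslant1}$ be a positive sequence such that
$\alpha_n^{-1}=O(\rme^{c_\alpha n\teps_n^2})$ with $0<c_\alpha<c_2-c_\nu-c_1$,
and let $\bar c>2(1+\sqrt2)(1+\sqrt{c_2})c_\nu$. Then
\[
\bP_\star\Big(\mu\big(\B_\star(\bar c\,\varepsilon_n)^c\,\big|\,X_{1:n}\big)
>\alpha_n\Big)=o(1)\,.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof:main}.
\end{proof}

Part (ii) is \cite[Theorem~3]{LLV18}. There, $c_\nu$ is an unspecified constant
depending on $\nu$, and the value produced by the proof is at least
$4|\cX|\nu^{-5}(2+\nu^{-1})^2$, see \cite[Section~A.1]{LLV18}. This value and all
larger ones are allowed by \eqref{eq:constants}, so the range of $c_1$, $c_2$,
$c_\alpha$ and $\bar c$ covered here contains the original one.

Part (i) gives the rate $\varepsilon_n^2$. The discussion that follows
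\cite[Theorem~3]{LLV18} suggests that this rate could be reached under an
additional margin condition. No such condition is assumed or proved here. As H2
is unchanged, the improvement applies to every prior covered by the original
theorem.

\appendix

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:change}}
\label{sec:proof:change}

Let $\delta=\tv{\pi-\pi'}$. Let $\bQ$ be the law of the model with independent
strengths, where $V_j\sim\pi'$ for odd $j$ and $V_j\sim\pi$ for even $j$. The
family $W$ of even strengths has the same law under $\bP_\pi$ and $\bQ$.

For odd $j\leqslant n+1$, let $Y_j$ collect the one or two outcomes in $X_{1:n}$
that involve player $j$. There are at most $n$ such groups, and they partition
$X_{1:n}$. Given $W$, they are independent under both $\bP_\pi$ and $\bQ$, with
respective mass functions
\[
q_j(y)=\int g_j(y,v)\,\pi(\rmd v)\qquad\text{and}\qquad
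q_j'(y)=\int g_j(y,v)\,\pi'(\rmd v)\,,
\]
where $g_j(\cdot,v)$ is the mass function of $Y_j$ given $W$ and $V_j=v$. As a
product of at most two values of $\K$, $g_j$ lies in $[\nu^2,1]$. Hence
$q_j\geqslant\nu^2$ and $|q_j'-q_j|\leqslant\delta$. Since $\sum_yg_j(y,v)=1$, we
also have $\sum_y|q_j'(y)-q_j(y)|\leqslant2\delta$. Therefore
\[
\sum_y\frac{q_j'(y)^2}{q_j(y)}=1+\sum_y\frac{(q_j'(y)-q_j(y))^2}{q_j(y)}
\leqslant1+\frac{2\delta^2}{\nu^2}\,.
\]
By the Cauchy-Schwarz inequality,
\[
\bQ(A\,|\,W)^2\leqslant\bP_\pi(A\,|\,W)\prod_{j}\sum_y\frac{q_j'(y)^2}{q_j(y)}
\leqslant\rme^{2n\delta^2/\nu^2}\,\bP_\pi(A\,|\,W)\,.
\]
Averaging over $W$ and using Jensen's inequality gives
$\bQ(A)^2\leqslant\rme^{2n\delta^2/\nu^2}\bP_\pi(A)$. The odd strengths have the
same law under $\bQ$ and $\bP_{\pi'}$, so the same argument with the parities
exchanged gives $\bP_{\pi'}(A)^2\leqslant\rme^{2n\delta^2/\nu^2}\bQ(A)$.
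Together, these bounds yield
$\bP_{\pi'}(A)^4\leqslant\rme^{6n\delta^2/\nu^2}\bP_\pi(A)$. \qed

\subsection{Proof of Proposition~\ref{prop:test}}
\label{sec:proof:test}

Write $\Lambda=\Lambda_\pi$ and $b=\lceil17\lambda/r\rceil$. Since
$r\leqslant\lambda$, we have $b\leqslant18\lambda/r$. Define
\[
M=\max_{0\leqslant j<b}\Lambda(X_{1:j})\,,\qquad
\tau=\inf\{k\geqslant1:\Lambda(X_{1:k})>2\lambda\}\,,\qquad
G=\{\tau<b\}\,.
\]
The variable $M$ is bounded and nonnegative. By Lemma~\ref{lem:cut}(ii),
$\E_\star[M]\geqslant br-\lambda\geqslant16\lambda$. We first show that
\begin{equation}
\label{eq:block}
\bP_\pi(G)\leqslant1/4\qquad\text{and}\qquad\bP_\star(G^c)\leqslant1/4\,.
\end{equation}

The event $\{\tau=k\}$ depends only on $X_{1:k}$, and on this event
$p_\pi(X_{1:k})\leqslant\nu^2p_{\bayes}(X_{1:k})$. Summing over $k<b$ gives
$\bP_\pi(G)\leqslant\nu^2\leqslant1/4$.

For the second bound, let $M_k=\max_{0\leqslant j<b}\Lambda(X_{k+2:k+1+j})$.
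Under $\bP_\star$, $M_k$ has the law of $M$ and is independent of $X_{1:k}$. On
$\{\tau=k\}$, Lemma~\ref{lem:cut}(i) gives
$\Lambda(X_{1:k})\leqslant\Lambda(X_{1:k-1})+\lambda\leqslant3\lambda$ and then,
for $k<j<b$,
\[
\Lambda(X_{1:j})\leqslant\Lambda(X_{1:k})+\lambda+\Lambda(X_{k+2:j})
\leqslant4\lambda+M_k\,.
\]
As $\Lambda(X_{1:j})\leqslant2\lambda$ for $j<\tau$, it follows that
$M\leqslant4\lambda+\sum_{k<b}\mathbf{1}_{\{\tau=k\}}M_k$. Taking expectations,
\[
\E_\star[M]\leqslant4\lambda+\bP_\star(G)\,\E_\star[M]\,.
\]
Thus $\bP_\star(G^c)\leqslant4\lambda/\E_\star[M]\leqslant1/4$, which proves
\eqref{eq:block}.

The event $G$ depends only on $X_{1:b-1}$. By one-dependence, the
$m=\lfloor n/b\rfloor$ blocks $X_{(i-1)b+1:ib-1}$, $1\leqslant i\leqslant m$, are
i.i.d.\ copies of $X_{1:b-1}$ under both $\bP_\star$ and $\bP_\pi$. Let $T$ be
the event that $G$ fails in at least $m/2$ of them. By \eqref{eq:block}, each of
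$\bP_\star(T)$ and $\bP_\pi(T^c)$ is at most $\bP(S\geqslant m/2)$, where $S$ is
binomial with parameters $m$ and $1/4$. By Markov's inequality,
\[
\bP(S\geqslant m/2)\leqslant3^{-m/2}\,\E[3^S]=(3/4)^{m/2}\leqslant\rme^{-m/8}\,,
\]
and the result follows from $m\geqslant nr/(18\lambda)-1$. \qed

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof:main}

\paragraph{Proof of (i).}
Let $F=\B_\star(r_n)^c$. Cover $\Pi_n$ by at most $\rme^{n\varepsilon_n^2}$ balls
of radius $\varepsilon_n$, and choose a point $\pi_j\in F$ in each ball that
meets $F$. Proposition~\ref{prop:test} with $r=r_n$ gives a test $T_j$ against
$\pi_j$ whose two errors are at most $2\rme^{-8c_2n\varepsilon_n^2}$. Let
$T=\bigcup_jT_j$. Since $c_2>c_\nu>1$,
\begin{equation}
\label{eq:level}
\bP_\star(T)\leqslant2\rme^{(1-8c_2)n\varepsilon_n^2}
\leqslant2\rme^{-n\varepsilon_n^2}\,.
\end{equation}
Every $\pi\in F\cap\Pi_n$ is within distance $2\varepsilon_n$ of some $\pi_j$, so
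by Proposition~\ref{prop:change},
\begin{equation}
\label{eq:power}
\bP_\pi(T^c)\leqslant\bP_\pi(T_j^c)
\leqslant\Big(2\rme^{(4c_\nu-8c_2)n\varepsilon_n^2}\Big)^{1/4}
\leqslant2\rme^{-c_2n\teps_n^2}\,.
\end{equation}

Now let $A=\{x\in T^c:\mu(F\,|\,x)>\alpha\}$. For $x\in A$, we have
$\alpha\int_\Pi p_\pi(x)\,\mu(\rmd\pi)\leqslant\int_Fp_\pi(x)\,\mu(\rmd\pi)$.
Summing over $x\in A$, and using \eqref{eq:power} and H2,
\[
\alpha\int_\Pi\bP_\pi(A)\,\mu(\rmd\pi)\leqslant\int_F\bP_\pi(T^c)\,\mu(\rmd\pi)
\leqslant2\rme^{-c_2n\teps_n^2}+\mu(\Pi_n^c)\leqslant3\rme^{-c_2n\teps_n^2}\,.
\]
On the other hand, by Proposition~\ref{prop:change} and H2,
\[
\int_\Pi\bP_\pi(A)\,\mu(\rmd\pi)
\geqslant\mu(\mathsf{S}_\star(\teps_n))\,\rme^{-c_\nu n\teps_n^2}\,\bP_\star(A)^4
\geqslant\rme^{-(c_1+c_\nu)n\teps_n^2}\,\bP_\star(A)^4\,.
\]
Hence $\bP_\star(A)^4\leqslant3\alpha^{-1}\rme^{-(c_2-c_\nu-c_1)n\teps_n^2}$. The
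event in (i) is contained in $T\cup A$, so \eqref{eq:level} completes the proof.

\paragraph{Proof of (ii).}
If $\risk(\pi)\leqslant r_n$ then, since $\risk(\pi)\leqslant\lambda$ and
$2\lambda\leqslant\nu^{-2}\leqslant c_\nu/6$,
\[
\risk(\pi)\leqslant\sqrt{\lambda r_n}\leqslant34\lambda\sqrt{c_2}\,\varepsilon_n
\leqslant3c_\nu\sqrt{c_2}\,\varepsilon_n\leqslant\bar c\,\varepsilon_n\,.
\]
Thus $\B_\star(\bar c\,\varepsilon_n)^c\subset\B_\star(r_n)^c$. Moreover,
$n\teps_n^2\to\infty$. Indeed, if $n\teps_n^2$ were bounded along a subsequence,
then $\teps_n\to0$ and $(n\teps_n^2)^{-1}\log^2\teps_n\to\infty$ along it,
contrary to H2. The bound in (i) with $\alpha=\alpha_n$ therefore tends to zero.
\qed

\section{Decoupling properties of the loglikelihood}
\label{sec:decoupling}

\begin{lemma}
\label{lem:cut}
Assume that H1 holds, and let $\pi$ be a distribution on $\cV$.
\begin{enumerate}
\item[(i)] For all $1\leqslant k\leqslant n$ and all $x_{1:n}\in\cX^n$,
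\[
\Lambda_\pi(x_{1:n})\leqslant\Lambda_\pi(x_{1:k-1})+\lambda
+\Lambda_\pi(x_{k+1:n})\,.
\]
\item[(ii)] The limit in \eqref{eq:risk} exists and, for all integers
$b\geqslant1$,
\[
0\leqslant b\,\risk(\pi)\leqslant\E_\star[\Lambda_\pi(X_{1:b-1})]+\lambda\,.
\]
In particular, the case $b=1$ gives $\risk(\pi)\leqslant\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Removing the factor $\K(x_k,v_k,v_{k+1})\in[\nu,1]$ from \eqref{eq:lik} splits
the integral into an integral over $v_{1:k}$ and one over $v_{k+1:n+1}$. Hence
\[
\nu\leqslant\frac{p_\pi(x_{1:n})}{p_\pi(x_{1:k-1})\,p_\pi(x_{k+1:n})}\leqslant1\,.
\]
The upper bound for $\bayes$ and the lower bound for $\pi$ give (i).

Let $u_b=\E_\star[\Lambda_\pi(X_{1:b-1})]+\lambda$, which is positive because a
Kullback-Leibler divergence is nonnegative. By stationarity and (i) with $k=b$
and $n=b+b'-1$, we have $u_{b+b'}\leqslant u_b+u_{b'}$. By Fekete's lemma on
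subadditive sequences, $u_b/b$ converges to $\inf_bu_b/b$, which proves (ii).
\end{proof}

\end{document}
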